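# Learning a Ranking from Approval Votes When Some Pairs Are Easier Than Others

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallows approval votes can be generated in two equivalent ways. An agent repeats noisy pairwise comparisons either until they form a ranking, whose top $k$ alternatives she approves, or only until some $k$ alternatives beat all the others. We ask what happens when each pair of alternatives is compared with its own accuracy, lying in an interval $[p,q]$ with $p>1/2$. The two processes then behave very differently. For the second, with $m$ alternatives and $q=p+\gamma/m$, the sample complexity of learning the ground truth has a phase transition at $\gamma^*=p\ln\frac{p}{1-p}$. It is $\Theta(m\log m)$ below $\gamma^*$ and $\Theta\big(m^2(\frac{p}{1-p})^{(1-\gamma^*/\gamma)m}\big)$ above it. So a vanishing improvement in the agents' accuracy can force every voting rule to use exponentially many votes. For the first process, $\Theta(m\log m)$ votes suffice for intervals of constant width, and for every $q$ once $p>0.724$. On wide intervals the comparison reverses: the second process always determines the ground truth, while the first need not.

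## 1 Introduction

Can a crowd become less informative when its members make fewer mistakes? In the approach to voting that goes back to Condorcet, votes are noisy observations of a ground truth ranking. The standard noise model is that of Mallows [1957]. An agent compares every pair of alternatives, is right each time with probability $p>1/2$, and starts over until her comparisons are consistent. With $m$ alternatives, $\Theta(\log m)$ such rankings reveal the ground truth [Caragiannis *et al.*, 2016].

Approval votes are easier to collect than rankings. Procaccia and Shah [2015] studied when approval voting is the best way to aggregate the top-$k$ sets of noisy rankings. Caragiannis and Micha [2017] showed that any single value of $k$ requires exponentially many votes. They also showed that $O(m^2\log m)$ votes suffice for *randomized approval*, which gives each agent a random $k$.

Their paper closes with a curious observation. Suppose that the agent does not insist on a ranking, and stops as soon as some $k$ alternatives beat all the others. Her vote then has exactly the same distribution as before. We call the original process *rank-first* and this one *direct*. The observation suggests that it does not matter which of them describes real agents.

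Both processes assume, however, that all pairs are equally hard to compare. We ask what survives when each pair has its own unknown accuracy in an interval $[p,q]$. Every comparison is then at least as reliable as in the Mallows model with parameter $p$.

Our main result, in Section 3, concerns direct votes. Let $\phi=\frac{1-p}{p}$, $q=p+\gamma/m$ and $\gamma^*=p\ln(1/\phi)$. The number of votes that the best rule needs is

$$
\Theta(m\log m)\ \text{ if }\gamma<\gamma^*,\qquad\qquad \Theta\big(m^2\,\phi^{-(1-\gamma^*/\gamma)m}\big)\ \text{ if }\gamma>\gamma^*.
$$

Randomized approval attains the first bound. The second is attained by a new rule, which uses very rare votes to correct the frequencies of common ones. For fixed $p<q<1$, the sample complexity is $e^{\Theta(m)}$.

Rank-first votes are much more stable, as we show in Section 4. For every $p$, they tolerate an interval of constant width with $\Theta(m\log m)$ votes. If $p>0.724$, no upper limit on the accuracies is needed. For randomized approval itself, the corresponding threshold is $p\approx0.782$. Yet with accuracies in $[0.51,0.94]$, infinitely many rank-first votes may fail to identify even the best alternative.

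Rankings with pair-dependent accuracies were proposed by Babington Smith [1950]. Gheissari *et al.* [2025] recently analysed their structure and how to sample them. Mao *et al.* [2018] allow such accuracies when the comparisons themselves are observed. Testing a method against seemingly helpful changes is the idea behind semi-random models [Blum and Spencer, 1995]. Such changes can shift statistical thresholds [Moitra *et al.*, 2016], and Yang *et al.* [2024] study them in ranking. Liu and Moitra [2023] consider Mallows rankings with corrupted agents. Caragiannis *et al.* [2020] and Allouche *et al.* [2022] consider other noise models for approval votes, in which the ground truth is a committee or a single winner. To our knowledge, no sample complexity bounds were known for either approval process with pair-dependent accuracies. We conclude with open problems in Section 5.

## 2 Preliminaries

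Let $A$ be a set of $m$ alternatives. A *comparison matrix* specifies, for distinct $a,b\in A$, the probability $p_{ab}=1-p_{ba}\in(0,1)$ that $a$ beats $b$. The *accuracy* of the pair is $p^+_{ab}=\max\{p_{ab},p_{ba}\}$. For $1/2<p\le q\le1$, the class $\mathcal M(p,q)$ consists of the matrices that have a *ground truth* ranking $\sigma^*$ with $p\le p_{ab}\le q$ whenever $\sigma^*(a)<\sigma^*(b)$. The Mallows model is the case $q=p$.

In proofs, $a_i$ is the alternative of rank $i$ in $\sigma^*$, and $A_k=\{a_1,\dots,a_k\}$. We set

$$\phi=\frac{1-p}{p},\qquad \psi=\frac{1-q}{q},\qquad \lambda=\ln\frac1\phi,\qquad \eta=\ln\frac qp .$$

We write $T+a$ for $T\cup\{a\}$, and $T\triangle c$ for $T$ with the membership of $c$ reversed.

An agent who is asked for a vote of size $k\in[m-1]$ works in rounds. In each round she compares all pairs independently.

- A **rank-first** agent stops when the comparisons form a ranking, and approves its top $k$ alternatives. The probability of a ranking $\sigma$ is proportional to its *weight* $\prod_{\sigma(a)<\sigma(b)}p_{ab}$. We denote the probability of vote $S$ by $R(S)$.
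- A **direct** agent stops when the members of some $k$-set $S$ beat all other alternatives, and approves $S$. The probability $Q(S)$ of this vote is proportional, among $k$-sets, to $w(S)=\prod_{a\in S,\,b\notin S}p_{ab}$.

Agents are independent and share the same matrix. A *rule* knows $p$, $q$ and the process. It assigns vote sizes to $n$ agents, possibly at random, then collects the votes and outputs a ranking. The *sample complexity* of $\mathcal M(p,q)$ is the least $n$ for which some rule outputs $\sigma^*$ with probability at least $3/4$ for every matrix in the class. Randomized approval draws each size uniformly from $[m-1]$ and sorts the alternatives by their number of approvals.

For a $k$-set $S$, let $\delta(S)=\sum_{a\in S}\sigma^*(a)-k(k+1)/2$ and $d(S)=|S\setminus A_k|$. Then $\delta(S)\ge d(S)^2$. Subtracting $1,2,\dots,k$ from the sorted ranks of $S$ encodes $S$ as an integer partition of $\delta(S)$. Hence, for $0<x<1$,

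$$\sum_{|S|=k}x^{\delta(S)}\le F(x):=\prod_{j\ge1}\frac1{1-x^j}.\tag{1}$$

In the Mallows model, $Q(S)=R(S)\propto\phi^{\delta(S)}$ [Caragiannis and Micha, 2017, Theorem 3].

For distinct $a,b\notin T$, define $\ell_T(a,b)=\ln\frac{Q(T+a)}{Q(T+b)}$. Cancelling common factors gives

$$\ell_T(a,b)=\ln\frac{p_{ab}}{p_{ba}}+\sum_{c\in T}\ln\frac{p_{cb}}{p_{ca}}+\sum_{c\notin T+a+b}\ln\frac{p_{ac}}{p_{bc}}.\tag{2}$$

Let $v_{ab}=p_{ab}p_{ba}$. For $c\notin T+a+b$, equation (2) implies

$$\ell_T(a,b)-\ell_{T+c}(a,b)=\ln\frac{v_{ac}}{v_{bc}}.\tag{3}$$

If we exchange the names of $a$ and $b$, the Kullback–Leibler divergence between the old and new distributions of direct votes of size $k$ is, in either direction,

$$\sum_{|T|=k-1,\ a,b\notin T}\big(Q(T+a)-Q(T+b)\big)\,\ell_T(a,b).\tag{4}$$

The next two lemmas use standard arguments and apply to both processes.

**Lemma 1.** *For a vote of uniformly random size, let $x_i^+$ be the probability that it contains $a_i$ but not $a_{i+1}$, and let $x_i^-$ be the probability of the reverse. Suppose that $x_i^+\ge\alpha/m$ and $x_i^-\le\rho x_i^+$ for all $i$, for constants $\alpha>0$ and $\rho\in(0,1)$. Then randomized approval returns $\sigma^*$ with probability at least $1-\epsilon$ using $O(m\log(m/\epsilon))$ votes.*

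*Proof.* Let $Y\in\{-1,0,1\}$ be one vote's contribution to the score of $a_i$ minus that of $a_{i+1}$. Then $\mathbb E[\rho^{Y/2}]\le1-x_i^+(1-\sqrt\rho)^2$. By Markov's inequality, $n$ contributions have a non-positive sum with probability at most $\exp(-n\alpha(1-\sqrt\rho)^2/m)$. Take a union bound over $i$. $\square$

**Lemma 2.** *For fixed $p<1$ and any $q\ge p$, the sample complexity of $\mathcal M(p,q)$ is $\Omega(m\log m)$.*

*Proof.* Fix a Mallows matrix, and form $m-1$ hypotheses by exchanging $a_i$ and $a_{i+1}$ for $i\in[m-1]$. By (4), a vote $S$ of any size has divergence $\lambda(\Pr[a_i\in S]-\Pr[a_{i+1}\in S])$ between hypothesis $i$ and the fixed matrix. These terms telescope to at most $\lambda$. So $n$ votes carry mutual information at most $n\lambda/(m-1)$ about a uniformly random hypothesis. Fano's inequality requires this to be at least $\frac34\ln(m-1)-\ln2$. $\square$

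## 3 The Sample Complexity of Direct Approval Votes

We now prove the phase transition (Theorems 1–3). Until Theorem 4, we fix $p\in(1/2,1)$ and $\gamma>0$, set $q=p+\gamma/m$, and take $m$ large. Hidden constants depend only on $p$ and $\gamma$. Since $\gamma^*=p\lambda$, we have

$$\lambda/\eta=(\gamma^*/\gamma)\,m+O(1).$$

The intuition comes from equation (2). Let $a$ and $b$ be consecutive in the ground truth, and let $T$ be the set of alternatives above them. The comparison between $a$ and $b$ contributes at least $\lambda$ in favour of the better one. Each other alternative can contribute up to $\eta$ against it. So about $\lambda/\eta$ bystanders can cancel the signal, and there are enough of them once $\gamma>\gamma^*$. By (3), the contribution of a bystander $c$ can be measured, but only from votes that misplace $c$. These are exponentially rare when $c$ is far away.

We first show that, on a coarse scale, the votes resemble Mallows votes.

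**Lemma 3.** *The following hold for every matrix in $\mathcal M(p,q)$ and every vote size $k$.*

*(i) $Q(S)=\phi^{\delta(S)}e^{O(1+d(S))}$. In particular, $Q(A_k)=\Omega(1)$ and $Q(S)=O(\phi^{\delta(S)/2})$.*

*(ii) For $i<j$, a vote contains $a_j$ but not $a_i$ with probability $O(\phi^{j-i})$.*

*Proof.* For the Mallows matrix with parameter $p$ and the same ground truth, $\ell_T(a_i,a_j)=\lambda(j-i)$. Each of the $m-1$ terms in (2) is within $O(1/m)$ of its Mallows value. So for our matrix,

$$\ell_T(a_i,a_j)=\lambda(j-i)+O(1).$$

Thus $Q(T+a_j)=O(\phi^{j-i})\,Q(T+a_i)$, and summing over $T$ gives (ii).

A $k$-set $S$ is obtained from $A_k$ by $d(S)$ exchanges, so $Q(S)/Q(A_k)=\phi^{\delta(S)}e^{O(d(S))}$. As $d(S)\le\sqrt{\delta(S)}$, this ratio is $O(\phi^{\delta(S)/2})$. Summing over $S$ and using (1) gives $Q(A_k)=\Omega(1)$, and (i) follows. $\square$

**Theorem 1.** *If $\gamma<\gamma^*$, randomized approval returns $\sigma^*$ with probability at least $1-\epsilon$ from $O(m\log(m/\epsilon))$ direct votes. The sample complexity is $\Theta(m\log m)$.*

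*Proof.* Let $a=a_i$, $b=a_{i+1}$ and $\kappa=(\lambda-\gamma/p)/2>0$. By (2), $\ell_{A_{i-1}}(a,b)\ge\lambda-m\eta\ge2\kappa$.

Call $T\subseteq A\setminus\{a,b\}$ *typical* if it differs from $A_{i-1}$ only in alternatives whose ranks are within $\sqrt m$ of $i$. The right side of (3) is $O(1/m)$. So every typical $T$ satisfies $\ell_T(a,b)\ge2\kappa-O(m^{-1/2})\ge\kappa$.

If $T$ is not typical, the vote $T+b$ either contains $b$ and omits an alternative of rank less than $i-\sqrt m$, or omits $a$ and contains an alternative of rank greater than $i+\sqrt m$. By Lemma 3(ii), such votes have total probability $O(\phi^{\sqrt m})$. Therefore

$$x_i^-\le e^{-\kappa}x_i^++O(\phi^{\sqrt m}),\qquad x_i^+\ge Q(A_i)/m=\Omega(1/m).$$

Lemma 1 applies with $\rho=e^{-\kappa/2}$, and Lemma 2 gives the lower bound. $\square$

Above the threshold, we place the bystanders as far away as possible.

**Theorem 2.** *If $\gamma>\gamma^*$, every rule needs $\Omega(m^2\phi^{-(1-\gamma^*/\gamma)m})$ direct votes. This holds even if the rule chooses vote sizes adaptively and only has to name the best alternative.*

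*Proof.* Let $N=\lceil\lambda/\eta\rceil$, which is at most $m-2$ for large $m$. Let $V$ consist of the last $N$ alternatives. Give the pairs $\{a_2,c\}$ with $c\in V$ accuracy $pe^{\lambda/N}\le q$, and give all other pairs accuracy $p$. Form a second matrix by exchanging the names of $a_1$ and $a_2$. Both matrices lie in $\mathcal M(p,q)$, and their best alternatives differ.

By (2), the first matrix has $\ell_\emptyset(a_1,a_2)=\lambda-N\cdot\lambda/N=0$. By (3), adding $c$ to $T$ leaves $\ell_T(a_1,a_2)$ unchanged if $c\notin V$, and changes it by $O(1/m)$ otherwise. Hence

$$|\ell_T(a_1,a_2)|=O(|T\cap V|/m).$$

If $|T\cap V|=t\ge1$, then $T$ contains some $a_{m-N+j}$ with $j\ge t$. Using $|x-y|\le(x+y)|\ln(x/y)|$, we can therefore bound the divergence (4), for every vote size, by

$$O(m^{-2})\sum_{j=1}^N j^2\,\Pr[\text{the vote contains }a_{m-N+j}\text{ and omits }a_1\text{ or }a_2].$$

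By Lemma 3(ii), this is $O(m^{-2}\phi^{m-N})$.

By the chain rule, the two distributions of $n$ adaptively requested votes have divergence $O(nm^{-2}\phi^{m-N})$. Success with probability $3/4$ on both matrices requires total variation distance at least $1/2$. Pinsker's inequality then gives $n=\Omega(m^2\phi^{-(m-N)})$. Finally, $m-N=(1-\gamma^*/\gamma)m+O(1)$. $\square$

For example, take $m=100$ and $p=0.8$. Raise the accuracy of the runner-up against each of the last fifty alternatives to $0.8\cdot4^{1/50}\approx0.822$. The top two alternatives are now exactly interchangeable in every vote that avoids those fifty.

The next theorem shows that this construction is the worst possible, up to a constant factor. Our rule measures and removes the contributions of nearby bystanders, until too few remain to cancel the signal.

**Theorem 3.** *If $\gamma>\gamma^*$, then $O(m^2\phi^{-(1-\gamma^*/\gamma)m})$ direct votes suffice.*

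*Proof.* Let $C_1$ and $K$ be large integer constants, chosen below in this order. Set

$$D=\lceil m-\lambda/\eta\rceil+C_1,\qquad j_k=\min\{k,m-k\},\qquad n_k=\big\lceil Km^2\phi^{-D}/j_k^2\big\rceil .$$

The rule collects $n_k$ votes of each size $k$. As $D=(1-\gamma^*/\gamma)m+O(1)$, the total is as claimed. Let $\hat Q(S)$ be the fraction of the votes of size $|S|$ that equal $S$.

*Approximate ranks.* Let $M_k$ be a most frequent vote of size $k$, and let $M_m=A$. The variances of $\hat Q(S)$ over all $k$-sets sum to at most $1/n_k$, which is exponentially small. So with probability $1-o(1)$, we have $|\hat Q(S)-Q(S)|\le1/m$ for all $S$.

On this event $Q(M_k)\ge Q(A_k)-2/m$, and Lemma 3(i) gives $\delta(M_k)\le C_0$ for an integer constant $C_0$. Hence $M_k$ contains all alternatives of rank at most $k-C_0$, and none of rank greater than $k+C_0$. Define $\hat\sigma(a)=\min\{k:a\in M_k\}$. On the same event,

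$$|\hat\sigma(a)-\sigma^*(a)|\le C_0\quad\text{for all }a.\tag{5}$$

*The rule.* Positions $i=1,\dots,m-1$ are filled in turn. Let $T$ be the set of alternatives already placed, and let $B_i=\{a:|\hat\sigma(a)-i|\le C_0\}$. Let $W_i$ consist of the $D$ alternatives $c\notin B_i$ with the smallest values of $|\hat\sigma(c)-i|$. Under (5) these exist, because $|B_i|\le4C_0+1$ and $m-D=\Theta(m)$.

The candidates for position $i$ are the members of $B_i\setminus T$. A unique candidate is simply selected. Otherwise, with $\beta=\phi/(1-\phi)$, the rule selects the candidate that maximizes

$$\hat s(a)=\ln\hat Q(T+a)+\beta\sum_{c\in W_i}\ln\frac{\hat Q(T+a)}{\hat Q((T\triangle c)+a)}.$$

All sets here have sizes in $[m-1]$, since they contain $a$ and omit another candidate. If any step is undefined, the rule outputs an arbitrary ranking.

*Exact scores.* Let $s$ be the score computed with $Q$ in place of $\hat Q$. Assume (5) and $T=A_{i-1}$. Then $a=a_i$ is a candidate. Let $b$ be another one, and abbreviate $\ell_T(a,b)$ to $\ell_T$. For $c\ne a,b$, put

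$$e_c=\ln(p^+_{bc}/p^+_{ac})\ \text{ if }c\in T,\qquad e_c=\ln(p^+_{ac}/p^+_{bc})\ \text{ if }c\notin T.$$

Then $|e_c|\le\eta$. The term of $c$ in (2) equals $e_c$ if $c\in T$. It is at least $e_c$ otherwise, because then $p_{ac}=p_{ac}^+$. So $\ell_T\ge\lambda+\sum_ce_c$.

For $x\in[p,q]$, the derivative of $\ln(x(1-x))$ with respect to $\ln x$ is $\frac{1-2x}{1-x}=-1/\beta+O(1/m)$. Whether or not $c\in T$, equation (3) therefore gives

$$\beta\,(\ell_T-\ell_{T\triangle c})=-e_c+O(m^{-2}).$$

Consequently,

$$s(a)-s(b)=\ell_T+\beta\sum_{c\in W_i}(\ell_T-\ell_{T\triangle c})\ge\lambda-(m-D)\eta-O(1/m)\ge C_1\eta-O(1/m).$$

The last hidden constant does not depend on $C_1$, and $\eta=\Theta(1/m)$. We choose $C_1$ so that $s(a)-s(b)\ge3/m$.

*Sampling error.* At least $\min\{m,2t,t+j_i\}$ ranks lie within distance $t$ of $i$, for every integer $t\ge0$. Under (5), the true ranks of the members of $W_i$ are therefore within a deterministic distance

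$$L_i=D-\min\{j_i,D/2\}+O(1)$$

of $i$. Let $\xi(S)=|\hat Q(S)/Q(S)-1|$, and define

$$\Xi_i=m\sum_a\xi(A_{i-1}+a)+\sum_{a,c}\xi\big((A_{i-1}\triangle c)+a\big).$$

Here $a$ runs over the alternatives with ranks in $[i,i+2C_0]$, and $c\neq a$ runs over those with ranks within $L_i$ of $i$. Sets of size $m$ are left out. These ranges do not depend on the votes.

By Lemma 3(i), $Q(A_{i-1}+a)=\Omega(1)$ and $Q((A_{i-1}\triangle c)+a)=\Omega(\phi^{|\sigma^*(c)-i|})$. Also, $\mathbb E[\xi(S)^2]\le1/(n_{|S|}Q(S))$, and $n_{|S|}=\Theta(n_i)$ for every set involved. Minkowski's inequality and a geometric sum give

$$\mathbb E[\Xi_i^2]=O\!\left(\frac{(m+\phi^{-L_i/2})^2}{n_i}\right)=O\!\left(\frac{j_i^2\,\phi^{\min\{j_i,D/2\}}}{Km^2}\right),$$

where we used $L_i=\Omega(m)$. The numerators on the right sum to at most $2\sum_{j\ge1}j^2\phi^j+m^3\phi^{D/2}=O(1)$. So for $K$ large enough, Markov's inequality shows that, with probability at least $7/8$,

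$$\Xi_i\le\frac1{2(1+\beta)m}\quad\text{for all }i.\tag{6}$$

Suppose that (5) and (6) hold and that $T=A_{i-1}$. Since $|\ln x|\le2|x-1|$ for $x\ge1/2$, every candidate has $|\hat s(a)-s(a)|\le2(1+\beta)\Xi_i\le1/m$. The rule therefore selects $a_i$. By induction, it outputs $\sigma^*$ with probability at least $7/8-o(1)$. $\square$

However wide the interval, direct votes never lose the ground truth entirely.

**Theorem 4.** *For fixed $1/2<p<q<1$, the sample complexity of $\mathcal M(p,q)$ with direct votes is $e^{\Theta(m)}$.*

*Proof.* The class contains $\mathcal M(p,p+2\gamma^*/m)$ for large $m$, so Theorem 2 gives the lower bound.

Every set of size $1$, $2$ or $m-1$ has $Q(S)\ge(1-q)^{2m}/m^2$. So with probability at least $3/4$, a sample of $e^{O(m)}$ votes estimates $\ln Q(S)$ for all these sets to within $\zeta=m^{-3}$. Output the ground truth of any matrix in the class that matches the estimates to this precision. It remains to show that any two such matrices have the same ground truth. We mark the second one with primes.

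Let $y_{ab}=\ln(p_{ab}/p_{ba})$ and $f_a=\sum_{b\ne a}y_{ab}$. Up to additive terms that do not depend on $a$ or $b$,

$$\ln\frac{Q(\{a\})}{Q(A\setminus\{a\})}=f_a,\qquad \ln\frac{Q(\{a\})\,Q(\{b\})}{Q(\{a,b\})}=\ln v_{ab}.$$

As $\sum_af_a=\sum_af'_a=0$, the first identity gives $f_a'=f_a+O(\zeta)$. The second gives $\ln v'_{ab}=\ln v_{ab}+u+O(\zeta)$ for some $u$ common to all pairs. By symmetry, assume $u\ge0$. For accuracies in $[p,q]$, the quantity $|y_{ab}|$ is a decreasing Lipschitz function of $\ln v_{ab}$. Hence $|y'_{ab}|\le|y_{ab}|+O(\zeta)$.

For each prefix $A_k$ of the first ground truth, antisymmetry gives

$$\sum_{a\in A_k,\ b\notin A_k}(y_{ab}-y'_{ab})=\sum_{a\in A_k}(f_a-f'_a)=O(m\zeta).$$

Each term on the left is at least $-O(\zeta)$. If the ground truths differ, then for some $k$ one term is at least $2\lambda$. This gives $2\lambda=O(m^2\zeta)$, which is false for large $m$. $\square$

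## 4 Rank-First Votes Tolerate Intervals of Constant Width

For a rank-first agent, the accuracy of a pair affects a ranking's weight, relative to the ground truth, only when that pair is reversed. Distant pairs are rarely reversed, so distant bystanders cannot add up as they did in Section 3.

Our proofs count interleavings. Let $U$ and $V$ be disjoint ordered lists of lengths $u$ and $v$. An interleaving is encoded by the partition $\mu$ in which $\mu_I$ is the number of members of $V$ that precede the $I$-th last member of $U$. This is a bijection with the partitions that fit in a $u\times v$ box. The size $|\mu|$ counts the pairs reversed relative to "$U$ before $V$". The generating function $\sum_\mu x^{|\mu|}$ is the Gaussian binomial coefficient

$$G_x(u,v)=G_x(v,u)=\prod_{j=1}^v\frac{1-x^{u+j}}{1-x^j}.$$

The following lemma is an explicit form of a known bound; see Gheissari *et al.* [2025, Lemma 2.7].

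**Lemma 4.** *For every matrix in $\mathcal M(p,1)$ and every $k$, we have $R(A_k)\ge1/F(\phi)$.*

*Proof.* Fix the internal orders of $A_k$ and of its complement. The interleaving $\mu$ has at most $\phi^{|\mu|}$ times the weight of the interleaving $\emptyset$. Sum over $\mu$ and over the internal orders. $\square$

The *modal rule* collects equally many votes of each size and finds the most frequent vote of each size. If these sets are nested, it returns the ranking that they define. It adapts the modal rules of Caragiannis *et al.* [2014; 2020].

**Theorem 5.** *Fix $1/2<p\le q\le1$ with $p<1$, and let $\theta=\phi\big(\frac{1-\psi}{1-\phi}\big)^2$. If $\theta<1$, the modal rule returns $\sigma^*$ with probability at least $1-\epsilon$ from $O(m\log(m/\epsilon))$ rank-first votes, and the sample complexity of $\mathcal M(p,q)$ is $\Theta(m\log m)$. If $\theta>1$ and $m$ is large, there is a matrix in the class on which the rule's success probability tends to zero as $n\to\infty$.*

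*Proof.* Let $S\ne A_k$ be a $k$-set and let $d=d(S)\ge1$. Split $A$ into

$$U=A_k\cap S,\qquad X=A_k\setminus S,\qquad Y=S\setminus A_k,\qquad V=A\setminus(A_k\cup S).$$

Fix the internal orders of these four sets, and let $\omega$ be the weight of the concatenation $UXYV$.

The rankings with top set $A_k$ arise by interleaving $U$ with $X$ and $Y$ with $V$. Reversing any pair multiplies the weight by at least $\psi$. So these rankings have total weight at least

$$\omega\,G_\psi(k-d,d)\,G_\psi(m-k-d,d).$$

The rankings with top set $S$ arise by moving $Y$ before $X$, and then interleaving $U$ with $Y$ and $X$ with $V$. Each reversal puts an alternative outside $A_k$ ahead of one inside it, and so multiplies the weight by at most $\phi$. Their total weight is at most

$$\omega\,\phi^{d^2}G_\phi(k-d,d)\,G_\phi(m-k-d,d).$$

Since $\psi\le\phi$, we have for every $u$

$$\frac{G_\phi(u,d)}{G_\psi(u,d)}\le\prod_{j=1}^d\frac{1-\psi^j}{1-\phi^j}\le\Big(\frac{1-\psi}{1-\phi}\Big)^d.$$

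Summing over the internal orders gives $R(S)\le\theta^dR(A_k)$.

If $\theta<1$, Lemma 4 yields $R(A_k)-R(S)\ge(1-\theta)/F(\phi)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990], $n'$ samples estimate all point probabilities of a distribution to within $t$, except with probability $2e^{-n't^2/2}$. So $O(\log(m/\epsilon))$ votes of each size suffice. Lemma 2 gives the matching lower bound.

Now suppose $\theta>1$, and let $k=\lfloor m/2\rfloor$. If $q=1$, first decrease $q$ slightly, keeping $\theta>1$. Use accuracy $q$ inside $A_k$ and inside its complement, and accuracy $p$ between them. For $S=A_{k-1}+a_{k+1}$, both weight bounds above are equalities. So $R(S)/R(A_k)\to\theta$ as $m\to\infty$, and $A_k$ is not a most likely vote. $\square$

At $q=p$ we have $\theta=\phi<1$, so every $p$ tolerates an interval of constant width. For instance, $[0.7,0.88]$ is tolerated. At $q=1$ the condition becomes $p>(5+\sqrt5)/10\approx0.7236$. Randomized approval needs somewhat more accurate agents.

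**Theorem 6.** *Let $p_0\approx0.782$ be the value of $p$ at which $\sum_{j\ge1}\frac{\phi^j}{1-\phi^j}=\frac12$. If $p>p_0$, then for every matrix in $\mathcal M(p,1)$, randomized approval returns $\sigma^*$ with probability at least $1-\epsilon$ from $O(m\log(m/\epsilon))$ rank-first votes. If $p<p_0$ and $m$ is large, there is a matrix in $\mathcal M(p,1)$ on which its success probability tends to zero as $n\to\infty$.*

*Proof.* Write $\mu'$ for the conjugate of the partition $\mu$, so that $\mu_1'$ is its number of parts. Under the distribution $\phi^{|\mu|}/F(\phi)$, the number of parts equal to $j$ is geometric with mean $\phi^j/(1-\phi^j)$. Therefore

$$H:=\sum_{\mu\ne\emptyset}\phi^{|\mu|}(\mu_1+\mu'_1-1)=1-F(\phi)\Big(1-2\sum_{j\ge1}\frac{\phi^j}{1-\phi^j}\Big).$$

So $H<1$ for $p>p_0$, and $H>1$ for $p<p_0$.

Let $\sigma$ be the agent's ranking and let $g=\sigma(a_{i+1})-\sigma(a_i)$. Exactly $|g|$ vote sizes separate the two alternatives. Hence

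$$(m-1)x_i^+=\mathbb E[\max\{g,0\}],\qquad (m-1)x_i^-=\mathbb E[\max\{-g,0\}].$$

Fix the internal orders of $A_i$ and of its complement. Say that $a_i$ is $I$-th last in the former and $a_{i+1}$ is $J$-th in the latter. In the interleaving $\mu$,

$$g=I+J-1-\mu_I-\mu'_J\ge1-\mu_1-\mu'_1.$$

The weight comparison in the proof of Lemma 4 now gives $(m-1)x_i^+\ge R(A_i)$ and $(m-1)x_i^-\le H\cdot R(A_i)$. If $H<1$, Lemmas 1 and 4 prove the first claim.

If $H>1$, let $i=\lfloor m/2\rfloor$. Use accuracy $p$ between $A_i$ and its complement, and let all other accuracies tend to $1$. In the limit, $I=J=1$, and $\mu$ has probability proportional to $\phi^{|\mu|}$. So $\mathbb E[g]$ tends to a positive multiple of $1-H_m$, where $H_m$ is the sum $H$ restricted to the $i\times(m-i)$ box. For large $m$ this is negative. Some matrix in the class therefore has $x_i^->x_i^+$, and the law of large numbers gives the second claim. $\square$

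So far, rank-first votes have been the more informative ones. This is not always so.

**Theorem 7.** *For every $m\ge4$, there are two matrices in $\mathcal M(0.51,0.94)$ that have different best alternatives but identical distributions of rank-first votes of every size.*

*Proof.* First let $m=4$, with ground truth $a,b,c,d$ and

$$p_{ab}=\tfrac{11}{21},\quad p_{ac}=\tfrac{51}{100},\quad p_{bc}=\tfrac{55}{100},\quad p_{ad}=\tfrac{98}{149},\quad p_{bd}=\tfrac{99}{149},\quad p_{cd}=t:=\tfrac{73967}{79112}.$$

We show that $R$ is invariant under exchanging $a$ and $b$. That exchange then gives the second matrix.

Let $Z(S)$ be the probability that the comparisons inside $S$ are transitive. Then $R(S)\propto w(S)Z(S)Z(A\setminus S)$, and $Z(S)=1$ for $|S|\le2$. For votes of size two,

$$\frac{w(\{a,c\})}{w(\{b,c\})}=\frac{11\cdot98\cdot45}{10\cdot99\cdot49}=1,\qquad \frac{w(\{a,d\})}{w(\{b,d\})}=\frac{11\cdot51\cdot50}{10\cdot55\cdot51}=1.$$

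For sizes one and three,

$$\frac{w(\{a\})}{w(\{b\})}=\frac{11\cdot51\cdot98}{10\cdot55\cdot99}=\frac{833}{825},\qquad \frac{w(\{a,c,d\})}{w(\{b,c,d\})}=\frac{11\cdot45\cdot50}{10\cdot49\cdot51}=\frac{825}{833}.$$

Subtracting the probabilities of the two cycles on each triple gives

$$\frac{Z(\{b,c,d\})}{Z(\{a,c,d\})}=\frac{14900-2750t-4455(1-t)}{14900-2601t-4802(1-t)}=\frac{825}{833}.$$

Thus $R(\{a\})=R(\{b\})$ and $R(\{a,c,d\})=R(\{b,c,d\})$, which proves the invariance.

For $m>4$, add alternatives below these four and give every new pair accuracy $0.6$. The weight of a ranking is the weight of its restriction to $\{a,b,c,d\}$, times a factor that is unchanged when these four are permuted among their positions. So, given their positions and the order of the other alternatives, the restriction has the four-alternative distribution above. The invariance follows. $\square$

By Theorem 4, direct votes do recover the ground truth on this class.

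## 5 Discussion

The two processes agree on Mallows matrices, but neither is a safe substitute for the other. On $\mathcal M(0.8,\,0.8+2/m)$, randomized approval is optimal up to a constant factor for rank-first agents, while every rule needs exponentially many direct agents. On $\mathcal M(0.51,0.94)$, only direct agents are guaranteed to reveal the ground truth.

Our hard instances let the runner-up beat some alternatives more reliably than the winner does. Some such effect is necessary. Suppose that $p_{ac}\ge p_{bc}$ for every third alternative $c$ whenever $a$ is better than $b$. Then (2) gives $\ell_T(a_i,a_{i+1})\ge\lambda$ for every $T$. It follows that $Q(S)\le\phi^{\delta(S)}Q(A_k)$ for all $k$-sets $S$, so by (1) and Lemma 1, $O(m\log m)$ direct votes suffice.

Several questions remain. For direct votes, we have not determined the sample complexity at $\gamma=\gamma^*$, or the constant in the exponent of Theorem 4. For rank-first votes, how large must $p$ be for the votes to determine the ground truth throughout $\mathcal M(p,1)$, for all $m$? Theorems 5 and 7 place this threshold between $0.51$ and $0.724$. Finally, if the accuracies are drawn independently at random, the bystander terms in (2) partly cancel. This suggests that direct votes tolerate widths of order about $m^{-1/2}$ in that setting, but we have not proved it.
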